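\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Xmp}[Thm]{Example}

\def\C{{\mathbb C}}
\def\S{{\Sigma}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cJ{{\mathcal J}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\fc{{\mathfrak c}}
\def\1{{\bf 1}}
\def\Pf{\noindent{\it Proof.$\;\;$}}
\def\qed{\hfill$\diamond$\medskip}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{\bf A finite basis theorem for hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

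\begin{abstract}
We will show that, for each number $l$ of hidden states, finitely many
equation schemes generate the ideal of all polynomial relations among
the string probabilities of hidden Markov processes. Strings of all
lengths are taken together, and one list of schemes serves all
alphabets. In particular, the ideal is generated in a degree that
depends only on $l$. The proof rests on a new ascending chain condition
for algebras of generic matrices.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Polynomial relations among the probabilities of a hidden Markov process
(HMP) go back to the early work on identifiability
\cite{Gilbert59,Heller65}, where it was found that the Hankel matrix of
an HMP has finite rank. Bray and Morton \cite{Bray05} asked for the
ideal of all such relations, the {\em invariants} of the model.
Sch\"onhuth \cite{Schoenhuth09} approached this problem through string
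functions. He proved that membership in the model can be lifted from
short strings to longer ones, and he proposed that generators of the
ideal might be lifted as well, without an increase in degree. He also
asked how the model is related to trace algebras. Since then,
determinantal equations have been used for generic identification
\cite{Schoenhuth11}, generators have been computed for small models
\cite{Critch13,Critch14}, and polynomial identities of matrices have
been recognized as linear invariants of matrix product states
\cite{Navascues18}. We know of no published finiteness theorem for the
ideal when the number of hidden states is arbitrary.

We will prove such a theorem. A Hankel minor is a single formula into
which arbitrary strings may be substituted, and we call a formula of
this kind a {\em scheme}. Our main result, theorem \ref{t.main}, states
that {\em for every $l$, the instances of finitely many schemes, together
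with the linear relations that hold for every random process, generate
the ideal of all invariants of HMPs on $l$ hidden states, over every
finite alphabet}. No radical or saturation is taken, and there are no
genericity assumptions. This gives an ideal-theoretic lifting theorem
for entire processes. The derivation of an invariant for strings of
length $n$ may pass through longer strings, so we make no claim about
the fixed-length degree conjectures of \cite{Bray05,Schoenhuth09}. The
proof does not yield an explicit degree bound.

The closest results in spirit are the degree bounds for secant varieties
of Draisma and Kuttler \cite{Draisma14} and of Sam \cite{Sam17}. Those
use the freedom to permute tensor factors, which strings do not have.
The closest results in substance are Kemer's solution of the Specht
problem \cite{Kemer91} and its extensions to $T$-spaces
\cite{Shchigolev01} and graded algebras \cite{Aljadeff10}. They concern
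identities in which each letter may be replaced by an arbitrary
polynomial. The invariants of HMPs do not permit this (example
\ref{x.schemes}). What they permit is to insert the same expression in
front of {\em all} letters, which amounts to changing the transition
matrix while keeping the emissions. We will show that these insertions
alone force an ascending chain condition. For commuting variables,
related chain conditions were proved in \cite{Sam22,Feigin22}.

In sec.~\ref{sec.prelim} we will define schemes. In
sec.~\ref{sec.trace} we will prove the chain condition by means of trace
algebras. In sec.~\ref{sec.finite} we will deduce a finite basis theorem
for a class of finite-dimensional models, and show that finite dimension
alone does not suffice. In sec.~\ref{sec.hmms} we will treat HMPs,
including stationary ones and those with constrained emissions.

\section{Preliminaries: String Functions and Schemes}
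\label{sec.prelim}

\subsection{Invariants of String Functions}

Let $\S$ be a finite nonempty alphabet, $\S^*$ the set of strings over
$\S$, and $\Box$ the empty string. A {\em string function} is a map
$p:\S^*\to\C$. Elements of the polynomial ring
\[
\cS_\S:=\C[X_v,\;v\in\S^*]
\]
are evaluated at $p$ by putting $X_v=p(v)$. Every $X_v$ has degree one.
For a class $\cM$ of string functions, $\cI(\cM)\subset\cS_\S$ is the
ideal of its {\em invariants}, the polynomials that vanish on $\cM$.
Every random process satisfies the linear relations
\begin{equation}
\label{eq.lin}
X_\Box-1,\qquad X_v-\sum_{a\in\S}X_{va}\quad(v\in\S^*),
\end{equation}
and every stationary process also satisfies
\begin{equation}
\label{eq.stat}
X_v-\sum_{a\in\S}X_{av}\quad(v\in\S^*).
\end{equation}

We write $\Mat_d$ for the complex $d\times d$ matrices. A tuple
$T=(T_a)\in\Mat_d^\S$ and vectors $x,y\in\C^d$ define a string function
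{\em of dimension at most $d$},
\[
p_{T,x,y}(a_1...a_n):=x^\top T_{a_1}\cdots T_{a_n}y.
\]
This is the transpose of the convention in \cite{Schoenhuth09}. We put
$T_+:=\sum_aT_a$.

An HMP on $l$ hidden states is given by an initial distribution $\pi$, a
stochastic $l\times l$ transition matrix $A$ and a stochastic
$l\times\S$ emission matrix $E$. With $O_a:=\diag(E_{1a},...,E_{la})$
and $\1:=(1,...,1)^\top$, its string function is
\begin{equation}
\label{eq.hmm}
p(a_1...a_n)=\pi^\top O_{a_1}A\cdots O_{a_n}A\,\1.
\end{equation}
Let $\cH_{l,\S}$ be the class of these functions, and
$\cH^{\rm st}_{l,\S}$ the subclass arising from parameters with
$\pi^\top A=\pi^\top$.

\subsection{Schemes}

\begin{Def}
Fix {\em letter variables} $\alpha_1,\alpha_2,...$ and {\em string
variables} $z_1,z_1',z_2,z_2',...$. A {\em scheme} is a polynomial in
indeterminates $X_w$, where the $w$ are words in these variables. An
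{\em instance} over $\S$ results from replacing each letter variable by
a letter of $\S$ and each string variable by a string in $\S^*$. A {\em
$\S$-scheme} is defined in the same way, with fixed letters of $\S$ in
place of the letter variables.
\end{Def}

The degree of an instance is at most that of its scheme.

\begin{Xmp}
\label{x.schemes}
The instances of the schemes
\[
\det[X_{z_iz'_j}]_{1\le i,j\le l+1}\qquad\text{and}\qquad
\sum_{\sigma\in S_{2l}}\sgn(\sigma)X_{z_{\sigma(1)}...z_{\sigma(2l)}}
\]
are invariants of $\cH_{l,\S}$. The first scheme gives the Hankel
minors, and the second is the Amitsur--Levitzki identity. For $l=2$, any
three of the matrices $O_aA$ are linearly dependent, so the instances of
\[
\sum_{\sigma\in S_3}\sgn(\sigma)
X_{\alpha_{\sigma(1)}\alpha_{\sigma(2)}\alpha_{\sigma(3)}}
\]
are invariants as well. Here it matters that the $\alpha_i$ stand for
letters. Substituting $a,b,\Box$ gives $X_{ab}-X_{ba}$, which is not an
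invariant.
\end{Xmp}

\section{Trace Algebras}
\label{sec.trace}

\subsection{Generic Matrices and Insertions}

Let $F=\C\langle t_1,...,t_k\rangle$ be the free associative algebra
with unit. For $j\ge1$, let $I_j\subset F$ be the ideal of polynomials
that vanish on all $k$-tuples from $\Mat_j$. Then $B_j:=F/I_j$ is the
algebra generated by $k$ generic $j\times j$ matrices $Y_1,...,Y_k$. Let
$Z_j$ be the commutative algebra generated by the traces of elements of
$B_j$, viewed as scalar matrices. We put
\[
\cT_j:=Z_jB_j,\qquad
\fc_j:=\{\zeta\in Z_j\;|\;\zeta Z_j\subset B_j\}.
\]
Thus $\cT_j$ is the trace algebra, and $\fc_j$ is an ideal of $Z_j$
contained in $B_j$. All tensor products will be over $\C$. We will use
three classical facts.

\begin{enumerate}
\item[(F1)] The algebra $Z_j$ is finitely generated, and $\cT_j$ is a
finitely generated $Z_j$-module \cite{Procesi76}.
\item[(F2)] There is a multilinear polynomial $\gamma_j$, alternating in
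its first $j^2$ arguments, whose values on $\Mat_j$ are scalar and not
all zero (Razmyslov and Amitsur, see \cite[sec.~1.4]{Rowen80}).
\item[(F3)] Let $I\subset F$ be an ideal, $B=F/I$, and $\Omega$ the free
$B$-bimodule on symbols $\partial t_1,...,\partial t_k$. The derivation
$\partial:F\to\Omega$, $t_a\mapsto\partial t_a$, induces an injection
$I/I^2\to\Omega$ \cite{Lewin74}.
\end{enumerate}

Left multiplication by $u$ on $\Mat_j$ has trace $j\tr u$, so
alternation gives
\[
j\tr(u)\,\gamma_j(u_1,...,u_{j^2},...)
=\sum_{i=1}^{j^2}\gamma_j(u_1,...,uu_i,...,u_{j^2},...).
\]
Hence all values of $\gamma_j$ on $B_j$ lie in $\fc_j$.

\begin{Lem}
\label{l.nil}
For $j\ge2$, the image of $I_{j-1}$ in $\cT_j/\fc_j\cT_j$ is nilpotent.
\end{Lem}

\Pf By (F1), this algebra is a finite module over a finitely generated
central subalgebra. So its simple modules are finite-dimensional and its
Jacobson radical is nilpotent. On a simple module of dimension $e$, the
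algebra $Z_j$ acts by scalars, and $B_j$ maps onto $\Mat_e$ by
Burnside's theorem. Then $\Mat_e$ satisfies the identities of $\Mat_j$,
so $e\le j$. Since $\gamma_j$ also vanishes on $\Mat_e$, we have $e<j$.
Thus $I_{j-1}$ annihilates every simple module.\qed

For $h\in F$, the {\em insertion} $D_h$ is the derivation of $F$ with
\[
D_h(t_a)=ht_a,\qquad a=1,...,k.
\]
Sending each entry of $Y_a$ to the corresponding entry of $h(Y)Y_a$
defines a derivation of the polynomial ring in these entries. Applied
entrywise, it lets $D_h$ act on $B_j$, $Z_j$ and $\cT_j$. In particular,
$D_h$ preserves $I_j$. By the product rule it also preserves $\fc_j$.

We give $F\otimes F$ the bimodule structure $f(u\otimes v)g=fu\otimes
vg$, and let $\delta:F\to F\otimes F$ be the derivation with
$\delta(t_a)=t_a\otimes1$. For a word $h$,
\[
\delta(h)=\sum_{h=h'h'',\;h'\ne1}h'\otimes h''.
\]
We further define
\[
\nabla_g(u\otimes v):=D_gu\otimes v+u\otimes D_gv+u\,\delta(g)\,v.
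\]
Then, for all $g,h\in F$,
\begin{equation}
\label{eq.inner}
\nabla_g\delta(h)-\delta(D_gh)=h\,\delta(g)-\delta(g)\,h.
\end{equation}
Indeed, both sides are derivations in $h$. For $h=t_a$, the left side is
\[
\bigl(gt_a\otimes1+t_a\delta(g)\bigr)
-\bigl(\delta(g)t_a+gt_a\otimes1\bigr),
\]
which equals the right side.

\subsection{Chain Modules}

Our aim is a chain condition for a single algebra $B_j$. The induction
requires a larger class of objects.

A {\em slot} is an $F$-bimodule $P$ with linear operators $D_h$,
depending linearly on $h\in F$, such that
\[
D_h(uqv)=D_h(u)qv+uD_h(q)v+uqD_h(v)\qquad(u,v\in F,\;q\in P).
\]
Examples are $B_j$, $\cT_j$, $F/I_j^s$ and $I_j^s/I_j^{s+1}$.

\begin{Def}
Let $K$ be a commutative Noetherian $\C$-algebra, $M$ a finitely
generated $K$-module, and $P_1,...,P_r$ slots. On
\[
Q=M\otimes P_1\otimes\cdots\otimes P_r
\]
let $L^i_u$ and $R^i_u$ be left and right multiplication by $u\in F$ in
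slot $i$, and let $D^i_h$ be the operator $D_h$ of that slot. For
$\omega=\sum u\otimes v\in F\otimes F$ and $i<r$, put
$\omega^{[i]}:=\sum R^i_uL^{i+1}_v$. A {\em chain module} is such a
space $Q$ together with two choices for each slot.
\begin{enumerate}
\item[(a)] Its {\em ending} is {\em plain}, {\em extended} or, if $i<r$,
{\em linked}. Accordingly we put $\theta_i(h):=0$, $R^i_h$ or
$\delta(h)^{[i]}$.
\item[(b)] It is {\em unmarked}, {\em left-marked} or {\em
right-marked}.
\end{enumerate}
The {\em operators} of $Q$ are the elements of $K$, all $L^i_u$ for
left-marked slots, all $R^i_u$ for right-marked slots, and all
\[
D_h^Q:=\sum_{i=1}^r\bigl(D^i_h+\theta_i(h)\bigr),\qquad h\in F.
\]
\end{Def}

For any vector space with a family of operators, a {\em submodule} is a
subspace that the operators preserve. The space is {\em Noetherian} if
ascending chains of submodules stabilize. This property passes to
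submodules, quotients, extensions and finite sums, and it persists when
operators are added.

\begin{Thm}
\label{t.noether}
Every chain module $Q=M\otimes B_{j_1}\otimes\cdots\otimes B_{j_r}$ is
Noetherian.
\end{Thm}

The proof has two steps. The first trades insertions for
multiplications, and adapts the idea of the $A$-cover of Billig and
Futorny \cite{Billig16}. The second trades multiplications for traces,
up to an error that involves only smaller matrices. Absorbing traces in
this way is a standard device of Kemer's theory. The Artin--Rees lemma,
and twists by divided differences similar to $\delta$, appear in the
commutative setting of \cite{Feigin22}.\medskip

\Pf Give a slot $B_j$ the {\em weight} $2j$ if it is unmarked, and
$2j-1$ if it is marked. Call one chain module {\em smaller} than another
if, at the highest weight for which their numbers of slots differ, it
has fewer slots. This relation is well-founded. Deleting a slot makes a
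module smaller, and so does replacing a slot by any finite number of
slots of lower weight. We use induction, for all $K$, $M$ and endings at
once. For $r=0$ we have $Q=M$. So let $r\ge1$. The following three
lemmata are proved under the induction hypothesis.

\begin{Lem}
\label{l.cover}
If no slot is marked, then $Q$ is Noetherian.
\end{Lem}

\noindent{\bf Proof of lemma \ref{l.cover}}: Equip $H:=\Hom_\C(F,Q)$
with the operators from $K$ and, for $g,u\in F$, the operators that send
$\varphi\in H$ to the maps
\begin{equation}
\label{eq.ops}
h\mapsto D^Q_g\varphi(h)-\varphi(D_gh),\qquad
h\mapsto\varphi(uh),\qquad h\mapsto\varphi(hu).
\end{equation}
If $N\subset Q$ is a submodule, then so is $\Hom_\C(F,N)\subset H$. We
will construct a Noetherian submodule of $H$ that contains all maps
$\varphi_q:h\mapsto D^Q_hq$, $q\in Q$.

Let $Q_i$ arise from $Q$ by replacing slot $i$ with two copies of
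$B_{j_i}$. The first is plain and right-marked. The second is
left-marked and has the ending of slot $i$. Define $\iota_i:Q_i\to H$ by
\[
\iota_i(\cdots\otimes u\otimes v\otimes\cdots)(h)
:=\cdots\otimes uhv\otimes\cdots.
\]
We have $D_g(uhv)-uD_g(h)v=D_g(u)hv+uhD_g(v)$, and the endings act only
at the outer ends of $uhv$. So $\iota_i$ carries $D_g^{Q_i}$ to the
first operator in (\ref{eq.ops}). It carries the multiplications at the
two marks to the other two. Since $Q_i$ is smaller than $Q$, the sum
$H_1:=\sum_i\image\iota_i$ is a Noetherian submodule of $H$.

Now let slot $i$ be linked. Let $Q_i'$ arise from $Q$ by making slot $i$
plain and right-marked, and slot $i+1$ left-marked. Define
$\kappa_i:Q'_i\to H$ by
\[
\kappa_i(q)(h):=\delta(h)^{[i]}q.
\]
For fixed $\omega\in F\otimes F$ and $q\in Q$, the maps
\begin{equation}
\label{eq.inH}
h\mapsto(h\omega)^{[i]}q\qquad\text{and}\qquad h\mapsto(\omega h)^{[i]}q
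\end{equation}
lie in $\image\iota_i$ and $\image\iota_{i+1}$, respectively. From
$\delta(uh)=u\delta(h)+\delta(u)h$ and
$\delta(hu)=\delta(h)u+h\delta(u)$ we see that, modulo $H_1$, the last
two operators in (\ref{eq.ops}) send $\kappa_i(q)$ to $\kappa_i(R^i_uq)$
and $\kappa_i(L^{i+1}_uq)$. Furthermore, $\theta_{i'}(g)$ commutes with
$\omega^{[i]}$ for $i'\ne i$, so
\[
D^Q_g\,\omega^{[i]}=\omega^{[i]}D_g^{Q'_i}+(\nabla_g\omega)^{[i]}.
\]
By (\ref{eq.inner}) and (\ref{eq.inH}), the first operator in
(\ref{eq.ops}) therefore sends $\kappa_i(q)$ to $\kappa_i(D_g^{Q'_i}q)$
modulo $H_1$. Each $Q'_i$ is smaller than $Q$. Hence
\[
H_2:=H_1+\sum_{i\text{ linked}}\image\kappa_i
\]
is a Noetherian submodule of $H$. The maps $h\mapsto D^i_hq$ and
$h\mapsto R^i_hq$ lie in $\image\iota_i$, so $H_2$ contains every
$\varphi_q$.

Grade $Q$ by the total degree in the slots. In degree $n$, the operator
$D^Q_1$ is multiplication by $n+e$, where $e$ is the number of extended
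slots. So all submodules are graded. Let $N\subset N'$ be submodules that
agree in degree zero and satisfy
\[
H_2\cap\Hom_\C(F,N)=H_2\cap\Hom_\C(F,N').
\]
For $q\in N'$ of degree $n>0$, the map $\varphi_q$ lies in this
intersection. Thus $(n+e)q=\varphi_q(1)\in N$, and $N=N'$. The lemma
follows, because $H_2$ and the degree zero part $M$ are both
Noetherian.\qed

From now on, let slot $i$ be marked, and put $j:=j_i$. For any slot $P$,
let $Q[P]$ arise from $Q$ by replacing slot $i$ with $P$, keeping its
ending and removing its mark.

\begin{Lem}
\label{l.absorb}
Let $Z$ be a finitely generated commutative $\C$-algebra, and let $P$ be
a slot that is also a finitely generated $Z$-module. Then $Q[P]$ is
Noetherian once $Z$ is added to its operators.
\end{Lem}

\noindent{\bf Proof of lemma \ref{l.absorb}}: View the same vector space
as a chain module $Q^\circ$ over the Noetherian ring $K\otimes Z$, with
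$M\otimes P$ in place of $M$ and with slot $i$ deleted. If slot $i-1$
was linked, make it extended. Then $Q^\circ$ is smaller than $Q$, hence
Noetherian.

Grade the space by the total degree in the slots other than $i$. Let $h$
be a word of length $n\ge1$. The terms $D^i_h$ and $\theta_i(h)$ raise
the degree by less than $n$, and so does
$\delta(h)^{[i-1]}-R^{i-1}_h$. Hence $D_h^{Q[P]}$ is the sum of
$D_h^{Q^\circ}$, which is homogeneous of degree $n$, and terms of lower
degree.

For a $Z$-stable submodule $N$ of $Q[P]$, let ${\rm in}(N)$ be spanned
by the components of highest degree of its elements. By the above,
${\rm in}(N)$ is preserved by $D_h^{Q^\circ}$ for all words $h\ne1$. It
is preserved by $D_1^{Q^\circ}$ because it is graded. It is also
preserved by $K\otimes Z$ and by the multiplications at the remaining
marks. So it is a submodule of $Q^\circ$. Finally, $N\subset N'$ and
${\rm in}(N)={\rm in}(N')$ imply $N=N'$, by induction on the degree.\qed

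\begin{Lem}
\label{l.lower}
If $j\ge2$, then $Q[F/I_{j-1}^s]$ is Noetherian for all $s\ge1$.
\end{Lem}

\noindent{\bf Proof of lemma \ref{l.lower}}: Put $I=I_{j-1}$ and
$B=B_{j-1}$. It suffices to treat $Q[I^e/I^{e+1}]$ for each $e\ge0$. For
$e=0$ this is a smaller chain module. For $e\ge1$, multiplication is a
surjection of slots
\[
P:=B\otimes(I/I^2)^{\otimes e}\otimes B\longrightarrow I^e/I^{e+1},
\]
where $F$ acts on the two outer factors and $D_h$ acts by the product
rule. So it suffices to treat $Q[P]$.

On the bimodule $\Omega$ of (F3), define
\begin{equation}
\label{eq.omega}
D_h(u\,\partial t_a\,v):=(D_hu+uh)\,\partial t_a\,v
+u\,\partial t_a\,D_hv+u\,(\partial h)\,t_av.
\end{equation}
Then $D_h\partial=\partial D_h$, so $I/I^2$ embeds in $\Omega$
compatibly with all $D_h$. Let $\eta:\Omega\to B\otimes B$ be the
bimodule map with $\eta(\partial t_a)=1\otimes t_a$. We have
$\eta(\partial h)=\delta(h)-h\otimes1+1\otimes h$, and hence
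\[
\eta(D_h\partial t_a)=\delta(h)t_a+1\otimes ht_a=\nabla_h(1\otimes t_a).
\]
The product rule gives $\eta D_h=\nabla_h\eta$. Thus $\Omega/\ker\eta$
embeds in $B\otimes B$ with endings (linked, plain).

The last term of (\ref{eq.omega}) is a linear function of $u\otimes
t_av=\eta(u\,\partial t_a\,v)$, so it contributes nothing on
$\ker\eta$. Thus $\ker\eta$ embeds in the sum of $k$ copies of $B\otimes
B$ with endings (extended, plain).

Apply this to each of the $e$ inner factors of $P$. We obtain a finite
filtration of $Q[P]$ whose quotients embed in finite sums of chain
modules. In each of these, slot $i$ has been replaced by $2e+2$ slots of
weight $2j-2$. They are all smaller than $Q$.\qed

\noindent{\bf Proof of theorem \ref{t.noether} (cont.)}: If $j=1$, then
$B_1$ is a commutative polynomial ring. Because of the mark, submodules
of $Q$ are $B_1$-stable, and lemma \ref{l.absorb} applies with
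$Z=P=B_1$.

Let $j\ge2$, and write $Z,\cT,\fc$ for $Z_j,\cT_j,\fc_j$. Consider a
chain $N_1\subset N_2\subset\cdots$ of submodules of $Q$, and view $Q$
as a subspace of $\tilde Q:=Q[\cT]$. By the product rule, the $ZN_n$ are
submodules of $\tilde Q$. By (F1) and lemma \ref{l.absorb}, they equal a
fixed $U$ for all $n\ge n_0$. The elements of $\fc$ are central elements
of $B_j$, and slot $i$ is marked. Therefore
\begin{equation}
\label{eq.cU}
\fc U=\fc N_{n_0}\subset N_{n_0}.
\end{equation}

We claim that, for some $e$,
\begin{equation}
\label{eq.AR}
U\cap\fc^{e+1}\tilde Q\subset\fc U.
\end{equation}
Apply lemma \ref{l.absorb} to the Rees algebra
$Z^*=\bigoplus_{s\ge0}\fc^s$ and the slot
$\cT^*=\bigoplus_{s\ge0}\fc^s\cT$. In
$Q[\cT^*]=\bigoplus_s\fc^s\tilde Q$, the spaces
\[
Z^*\cdot\bigoplus_{s\le e}(U\cap\fc^s\tilde Q),\qquad e=0,1,2,...,
\]
form a chain of $Z^*$-stable submodules. So one of them equals their
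union $\bigoplus_s(U\cap\fc^s\tilde Q)$. Comparing the summands of index
$e+1$ gives (\ref{eq.AR}).

By lemma \ref{l.nil}, some power $I_{j-1}^s$ maps into $\fc^{e+1}\cT$.
Let $Q'$ be the kernel of the projection from $Q$ to
$Q[F/(I_j+I_{j-1}^s)]$. Then $Q'\subset\fc^{e+1}\tilde Q$, so
(\ref{eq.cU}) and (\ref{eq.AR}) give $N_n\cap Q'\subset N_{n_0}$ for all
$n$. The images of the $N_n$ in $Q/Q'$ stabilize by lemma
\ref{l.lower}. Hence the chain $(N_n)$ stabilizes.\qed

\section{Finite-Dimensional Models}
\label{sec.finite}

\begin{Def}
A nonempty set $\Theta\subset\Mat_d^\S$ is {\em stable} if $T\in\Theta$
implies $(GT_aG')_{a\in\S}\in\Theta$ for all $G,G'\in\Mat_d$. We put
\begin{align*}
\cM(\Theta)&:=\{p_{T,x,y}\;|\;T\in\Theta,\;x,y\in\C^d\},\\
\cM^1(\Theta)&:=\{p_{T,x,y}\;|\;T\in\Theta,\;x^\top y=1,\;T_+y=y\},\\
\cM^{\rm st}(\Theta)&:=\{p_{T,x,y}\;|\;T\in\Theta,\;x^\top y=1,\;
T_+y=y,\;x^\top T_+=x^\top\}.
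\end{align*}
A $\S$-scheme is {\em sound} for $\Theta$ if it vanishes under
$X_w\mapsto x^\top w(T,W)y$, for all $T\in\Theta$, all $x,y$, and all
tuples $W$ of matrices substituted for the string variables.
\end{Def}

\begin{Thm}
\label{t.basis}
Let $\Theta$ be stable. Then $\cI(\cM(\Theta))$ is generated by the
instances of finitely many sound $\S$-schemes, each of which is
multilinear in its string variables.
\end{Thm}

\Pf Let $F$ be the free algebra on letters $t_a$, $a\in\S$, and one more
letter $c$. We identify strings over $\S$ with words in the $t_a$, and
define a linear map $\tau:F\to\cS_\S$ by
\[
\tau(v_0\,c\,v_1\,c\cdots c\,v_r):=X_{v_0}X_{v_1}\cdots X_{v_r}
\qquad(v_i\in\S^*).
\]
Substituting $yx^\top$ for $c$ gives
\begin{equation}
\label{eq.tau}
\tau(f)(p_{T,x,y})=x^\top f(T,yx^\top)\,y.
\end{equation}
Put $\cI:=\cI(\cM(\Theta))$ and $N:=\tau^{-1}(\cI)$. By (\ref{eq.tau}),
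$I_d\subset N$. Since $0\in\cM(\Theta)$, invariants have no constant
term, so $\tau(N)=\cI$.

Call a noncommutative polynomial $g$ in $t_a,c,z_1,...,z_n$ {\em sound}
if $x^\top g(T,yx^\top,W)y=0$ for all $T\in\Theta$ and all $x,y,W$.
Substituting elements of $F$ for the $z_i$ in a sound polynomial yields
an element of $N$. For $f\in F$ define
\[
f^\sharp(z):=f\bigl((zt_a)_{a\in\S},\,zc\bigr)\,z.
\]
If $f\in N$, then $f^\sharp$ is sound. To see this for a matrix $W$,
apply (\ref{eq.tau}) to the tuple $(WT_a)_a\in\Theta$ and the vectors
$x$ and $Wy$.

Write $\tilde D_gf:=D_gf+fg$. For $g,h\in F$ we have
$D_g(ht)=(\tilde D_gh)\,t$ for each generator $t$ of $F$. The product
rule therefore gives
\begin{equation}
\label{eq.deriv}
\tilde D_g\bigl(f^\sharp(h)\bigr)
=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}
f^\sharp(h+\varepsilon\tilde D_gh).
\end{equation}
Taking $h=1$ shows that all $\tilde D_g$ preserve $N$. So $N/I_d$ is a
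submodule of the chain module with $K=M=\C$ and one extended, unmarked
slot $B_d$. By theorem \ref{t.noether}, it is generated by the classes
of finitely many $f_1,...,f_e\in N$.

Let $N'\subset N$ be the span of all $f_i^\sharp(h)$, $h\in F$. It
contains $f_i=f_i^\sharp(1)$, and by (\ref{eq.deriv}) it is preserved by
all $\tilde D_g$. Hence $N=N'+I_d$. Split the $f_i^\sharp$ into
components homogeneous in $z$, and polarize these fully. This gives
finitely many sound polynomials, multilinear in $z_1,z_2,...$, whose
values at words span $N'$.

By Kemer's theorem \cite{Kemer91}, all polynomial identities of $\Mat_d$
follow from finitely many multilinear ones, by substitution and by
multiplication on both sides. Multiply each of these on both sides by a
new variable. Altogether we obtain a finite set of sound polynomials
$g$, multilinear in the $z_i$, whose values at words of $F$ span $N$.

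A word of $F$ is either a string over $\S$ or of the form
$u\,c\,v_1\,c\cdots v_r\,c\,u'$, with $r\ge0$ and $u,u',v_i\in\S^*$. By
multilinearity,
\[
\tau\bigl(g(...,u\,c\,v_1\,c\cdots v_r\,c\,u',...)\bigr)
=X_{v_1}\cdots X_{v_r}\;\tau\bigl(g(...,u\,c\,u',...)\bigr).
\]
Now replace each $z_i$ in each $g$ either by $z_i$ or by $z_icz_i'$, in
all possible ways, and apply $\tau$, treating string variables as
letters. The result is a finite set of sound $\S$-schemes whose
instances generate $\tau(N)=\cI$.\qed

\subsection{Normalization}

The condition $T_+y=y$ is not preserved by insertions. The following
theorem shows that it costs only linear relations.

\begin{Thm}
\label{t.normal}
Let $\Theta$ be stable. Then $\cI(\cM^1(\Theta))$ is generated by
$\cI(\cM(\Theta))$ and the relations {\rm(\ref{eq.lin})}. Likewise,
$\cI(\cM^{\rm st}(\Theta))$ is generated by $\cI(\cM(\Theta))$ and the
relations {\rm(\ref{eq.lin})} and {\rm(\ref{eq.stat})}.
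\end{Thm}

\Pf We treat both cases together. Let $\cL$ be the ideal generated by
the linear relations in question, and keep $F,\tau,\cI$ from the
preceding proof. Clearly $\cI+\cL$ consists of invariants of the
normalized model. Put $t_+:=\sum_at_a$ and
\[
g:=1+(1-t_+)c,\qquad
g':=\begin{cases}1&\text{for }\cM^1(\Theta),\\
1+c(1-t_+)&\text{for }\cM^{\rm st}(\Theta).\end{cases}
\]
Suppose that $T\in\Theta$ and
\begin{equation}
\label{eq.slice}
x^\top y=x^\top T_+y=1.
\end{equation}
Let $\Gamma,\Gamma'$ be the values of $g,g'$ at $(T,yx^\top)$. Then
$\Gamma'y=y$ and $\Gamma T_+y=y$. In the stationary case, also
$x^\top\Gamma=x^\top$ and $x^\top T_+\Gamma'=x^\top$. Hence the
parameters
\begin{equation}
\label{eq.retract}
\bigl((\Gamma T_a\Gamma')_{a\in\S},\,x,\,y\bigr)
\end{equation}
satisfy the normalization conditions. If $(T,x,y)$ satisfies them
already, then $\Gamma$ and $\Gamma'$ are identity matrices.

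Define an algebra endomorphism $\rho$ of $\cS_\S$ by
\[
\rho(X_{a_1...a_n}):=\tau(gt_{a_1}g'\cdots gt_{a_n}g').
\]
The map $\tau$ sends the two-sided ideal generated by $g-1$ and $g'-1$
into $\cL$. So $\rho(\phi)\equiv\phi$ modulo $\cL$ for all $\phi$.

Let $\phi$ be an invariant of the normalized model. By (\ref{eq.tau})
and (\ref{eq.retract}), $\rho(\phi)$ vanishes at $p_{T,x,y}$ whenever
$T\in\Theta$ and (\ref{eq.slice}) holds. Give $X_v$ the bidegree
$(1,|v|)$, and put $X_+:=\sum_aX_a$. Multiply each monomial of
$\rho(\phi)$ by positive powers of $X_\Box$ and $X_+$ so that the result
$\phi^*$ is bihomogeneous. Then $\phi^*\equiv\phi$ modulo $\cL$.

The polynomial $\phi^*$ vanishes wherever $X_\Box X_+$ does. At any
other point of $\cM(\Theta)$, we can rescale $x$ and $T$ to achieve
(\ref{eq.slice}), so $\phi^*$ vanishes there too. Thus $\phi^*\in\cI$
and $\phi\in\cI+\cL$.\qed

\subsection{Independence of the Alphabet}

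\begin{Thm}
\label{t.alphabet}
Let a stable set $\Theta_\S\subset\Mat_d^\S$ be given for every alphabet
$\S$. Suppose that
\begin{equation}
\label{eq.compat}
T\in\Theta_\S\quad\Longrightarrow\quad
\Bigl(\sum_{a\in\S}\lambda_{ba}T_a\Bigr)_{b\in\S'}\in\Theta_{\S'}
\end{equation}
for all $\S,\S'$ and all complex $\lambda_{ba}$. Then there is one
finite set of schemes whose instances generate
$\cI_\S:=\cI(\cM(\Theta_\S))$ for every $\S$.
\end{Thm}

\Pf We use Weyl's polarization argument. Let $k=d^2$ and
$\S_0=\{1,...,k\}$, and take the $\S_0$-schemes of theorem
\ref{t.basis}. By (\ref{eq.compat}), letters can be rescaled separately,
so we may assume each scheme to be homogeneous in each letter. Polarize
fully in the letters. This gives schemes that are multilinear in letter
and string variables, from which the original ones are recovered up to
nonzero factors.

Their instances over any $\S$ lie in $\cI_\S$. Indeed, let
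$T\in\Theta_\S$. By soundness and (\ref{eq.compat}), an original scheme
vanishes when each letter $b$ is replaced by a matrix
$\sum_i\varepsilon_{bi}T_{a_{bi}}$ and the string variables by products
of the $T_a$. The coefficient of $\prod\varepsilon_{bi}$ is the value of
the instance.

We add finitely many {\em alternating schemes}. Divide
$\alpha_1,...,\alpha_{k+1}$ into consecutive blocks, in any way. For a
block $\alpha_i,...,\alpha_j$, form the word in which these variables are
separated and surrounded by new string variables. Multiply the
indeterminates of these words, and take the alternating sum over all
permutations of the $\alpha_i$. Its instances lie in $\cI_\S$, since any
$k+1$ elements of $\Mat_d$ are linearly dependent.

Let $\cJ_\S\subset\cI_\S$ be generated by the instances of all these
schemes. Then $\cJ_{\S_0}=\cI_{\S_0}$. Let $\S=\{1,...,m\}$ and
$V=\C^m$. The ring $\cS_\S={\rm Sym}(\bigoplus_nV^{\otimes n})$ is a
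direct sum of finite-dimensional polynomial representations of $GL(V)$.
The ideal $\cI_\S$ is a subrepresentation by (\ref{eq.compat}), and
$\cJ_\S$ is one by multilinearity. So it suffices to show that every
highest weight vector $\phi\in\cI_\S$ lies in $\cJ_\S$.

If its weight has at most $k$ nonzero parts, then $\phi$ involves only
letters from $\S\cap\S_0$. By (\ref{eq.compat}),
$\phi\in\cI_{\S_0}=\cJ_{\S_0}$. This settles the case $m\ge k$. If
$m<k$, set $X_v=0$ for all $v\notin\S^*$. This fixes $\phi$ and sends
each instance over $\S_0$ to zero or to an instance over $\S$.

Suppose that the weight has more than $k$ nonzero parts. The ring
$\cS_\S$ is a quotient of a sum of tensor powers of $V$, one for each
finite sequence of string lengths. By Schur--Weyl duality, $\phi$ is a
sum of images of tensors that alternate in some $k+1$ positions. Each
such image is a linear combination of monomials times instances of
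alternating schemes.\qed

Taking $\Theta_\S=\Mat_d^\S$, theorems \ref{t.normal} and
\ref{t.alphabet} give a finite basis for the finite-dimensional model of
\cite{Schoenhuth09}, normalized by $p(\Box)=1$. For arbitrary families
of bounded dimension, there is no such basis.

\begin{Xmp}
Let $\S=\{0,1,2\}$. For $w\in\{0,1\}^*$ with $i$ zeros and $j$ ones, put
$\bar w:=s^it^j$. For complex parameters $\lambda,\mu,s,t,\varepsilon$,
define
\[
p(\Box)=1,\quad p(0)=\lambda,\quad p(1)=\mu,\quad
p(2w2)=\varepsilon\,(\lambda\partial_s+\mu\partial_t)\,\bar w,
\]
and $p(v)=0$ for all other $v$. These functions have dimension at most
$6$. We claim that their ideal is not generated in bounded degree.

In an invariant $\phi$, replace $X_\Box,X_0,X_1,X_{2w2}$ by
$1,\lambda,\mu,\varepsilon\bar w$, and all other indeterminates by zero.
Modulo $\varepsilon^2$, the result is $\varepsilon\phi_1$ with
$(\lambda\partial_s+\mu\partial_t)\phi_1=0$. So the component of
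$\phi_1$ of degree $n$ in $s,t$ is a polynomial multiple of $(\mu
s-\lambda t)^n$. If $\deg\phi\le n$, then $\phi_1$ has degree less than
$n$ in $\lambda,\mu$, and this component is zero. Multiplying $\phi$ by
an element of $\cS_\S$ multiplies $\phi_1$ by a polynomial in
$\lambda,\mu$. Hence the component vanishes on the whole ideal generated
by the invariants of degree at most $n$. However, the invariant
\[
\phi=\sum_{i=0}^n\binom ni X_1^i(-X_0)^{n-i}X_{2\,0^i1^{n-i}\,2}
\]
has $\phi_1=(\mu s-\lambda t)^n$.
\end{Xmp}

\section{Hidden Markov Models}
\label{sec.hmms}

\begin{Thm}
\label{t.main}
For every $l\ge1$ there is a finite set of schemes such that the
following holds for every finite alphabet $\S$.
\begin{enumerate}
\item[(a)] The ideal $\cI(\cH_{l,\S})$ is generated by their instances
and the relations {\rm(\ref{eq.lin})}.
\item[(b)] The ideal $\cI(\cH^{\rm st}_{l,\S})$ is generated by their
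instances and the relations {\rm(\ref{eq.lin})} and
{\rm(\ref{eq.stat})}.
\end{enumerate}
In particular, both ideals are generated in degree at most $m(l)$, for a
number $m(l)$ that depends only on $l$.
\end{Thm}

\Pf For a stochastic emission matrix $E$, consider the stable set
\[
\Theta_E:=\{(GO_aG')_{a\in\S}\;|\;G,G'\in\Mat_l\}.
\]

\begin{Lem}
\label{l.dense}
The HMPs with emission matrix $E$ have the same invariants as
$\cM^1(\Theta_E)$. Those with $\pi^\top A=\pi^\top$ have the same
invariants as $\cM^{\rm st}(\Theta_E)$.
\end{Lem}

\noindent{\bf Proof of lemma \ref{l.dense}}: The HMPs belong to these
classes, by taking $G=Id$, $G'=A$, $x=\pi$ and $y=\1$. Conversely, let
$\phi$ be an invariant of the HMPs in question.

First, $\phi$ vanishes on (\ref{eq.hmm}) for all complex $\pi,A$ with
$\pi^\top\1=1$, $A\1=\1$ and, in the stationary case, $\pi^\top
A=\pi^\top$. Without stationarity, this holds because the stochastic
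parameters are Zariski dense in that affine space. With stationarity,
the matrices $A$ in question are exactly those of the form
\[
A=\1\pi^\top+(Id-\1\pi^\top)\,W\,(Id-\1\pi^\top),\qquad W\in\Mat_l.
\]
They are stochastic if $\pi$ is positive and $W$ is real and small
enough, and such pairs $(\pi,W)$ are again Zariski dense.

Now let $T_a=GO_aG'$ and $x,y$ satisfy the normalization conditions.
Note that $T_+=GG'$. Suppose that $G'y$ has no zero entry, and put
\[
U:=\diag(G'y),\qquad\pi^\top:=x^\top GU,\qquad A:=U^{-1}G'GU.
\]
Then $\pi^\top\1=1$ and $A\1=\1$, and $x^\top T_+=x^\top$ implies
$\pi^\top A=\pi^\top$. Since $U$ commutes with the $O_a$, the function
$p_{T,x,y}$ is given by (\ref{eq.hmm}). So $\phi$ vanishes on it.

It remains to remove the assumption on $G'y$. The set of all
$(G,G',x,y)$ satisfying (\ref{eq.slice}) is irreducible, since it is the
image of an open subset of affine space under rescaling of $x$ and $G$.
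By (\ref{eq.retract}), the polynomial map $(G,G',x,y)\mapsto(\Gamma
G,G'\Gamma',x,y)$ sends this set onto the set of normalized parameters,
which is therefore irreducible. The assumption on $G'y$ defines an open
subset of it. This subset contains $(Id,Id,e_1,\1)$, so it is dense.\qed

\noindent{\bf Proof of theorem \ref{t.main} (cont.)}: Let $\Theta'_\S$
be the union of the $\Theta_E$ over all stochastic $E$. By lemma
\ref{l.dense} and theorem \ref{t.normal}, the ideals in (a) and (b) are
generated by $\cI(\cM(\Theta'_\S))$ and the respective linear relations.

Let $\Theta_\S$ consist of all tuples $(GO_aG')_a$ with arbitrary
complex diagonal matrices $O_a$. The Zariski closure of $\Theta'_\S$
contains all those with $\sum_aO_a=Id$. It then contains those with
$\sum_aO_a$ invertible, because this sum can be absorbed into $G'$. So
$\Theta'_\S$ is dense in $\Theta_\S$, and
$\cI(\cM(\Theta'_\S))=\cI(\cM(\Theta_\S))$. The sets $\Theta_\S$ are
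stable and satisfy (\ref{eq.compat}), so theorem \ref{t.alphabet}
completes the proof.\qed

\subsection{Strings of Fixed Length}

The invariants of the model for length $n$ are the elements of
$\cI(\cH_{l,\S})\cap\C[X_v,\,v\in\S^n]$. For $n'\ge n$, the substitution
\begin{equation}
\label{eq.marg}
X_v\mapsto\sum_{w\in\S^{n'-|v|}}X_{vw}\qquad(|v|\le n')
\end{equation}
turns them into invariants for length $n'$.

\begin{Cor}
For all $l,\S,n$ there is an $n'\ge n$ such that every invariant for
length $n$, rewritten by {\rm(\ref{eq.marg})}, lies in the ideal
generated by the invariants for length $n'$ of degree at most $m(l)$.
\end{Cor}

\Pf The ideal for length $n$ is finitely generated. Express its
generators by means of theorem \ref{t.main}. Let $n'\ge n$ bound the
lengths of all strings that occur, and apply (\ref{eq.marg}).\qed

\subsection{Constrained Emissions}

\begin{Cor}
Let $\mathcal E$ be any nonempty set of stochastic $l\times\S$ matrices.
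The ideal of invariants of the HMPs with emission matrix in $\mathcal E$
is generated by {\rm(\ref{eq.lin})} and the instances of finitely many
$\S$-schemes. The same holds in the stationary case once
{\rm(\ref{eq.stat})} is added.
\end{Cor}

\Pf The set $\bigcup_{E\in\mathcal E}\Theta_E$ is stable. Apply lemma
\ref{l.dense} and theorems \ref{t.normal} and \ref{t.basis}.\qed

This covers the Markov model, where $E$ is the identity matrix, and
functions of Markov chains, where $E$ has entries $0$ and $1$. It also
covers phylogenetic hidden Markov models with a free transition matrix,
where the rows of $E$ come from tree models.

\section{Open Questions}
\label{sec.openq}

\begin{enumerate}
\item Find an explicit bound for $m(l)$. Is there one that is polynomial
in $l$?
\item Give an algorithm that computes the schemes of theorem
\ref{t.main} from $l$.
\item If the entries of $\pi$ need not sum to one, the ideal of
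invariants is the homogenization of $\cI(\cH_{l,\S})$ with respect to
$X_\Box$. Is it generated in bounded degree as well?
\item Which zero patterns of the transition matrix admit a finite basis?
The resulting parameter sets are in general not stable.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Aljadeff10} E.~Aljadeff and A.~Kanel-Belov. Representability
and Specht problem for $G$-graded algebras. {\em Adv. Math.},
225:2391--2428, 2010.

\bibitem{Billig16} Y.~Billig and V.~Futorny. Classification of
irreducible representations of Lie algebra of vector fields on a torus.
{\em J. Reine Angew. Math.}, 720:199--216, 2016.

\bibitem{Bray05} N.~Bray and J.~Morton. Equations defining hidden Markov
models. In L.~Pachter and B.~Sturmfels, editors, {\em Algebraic
Statistics for Computational Biology}, chapter 11. Cambridge University
Press, 2005.

\bibitem{Critch13} A.~Critch. Binary hidden Markov models and varieties.
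{\em J. Algebr. Stat.}, 4:1--30, 2013.

\bibitem{Critch14} A.~Critch and J.~Morton. Algebraic geometry of matrix
product states. {\em SIGMA}, 10:095, 2014.

\bibitem{Draisma14} J.~Draisma and J.~Kuttler. Bounded-rank tensors are
defined in bounded degree. {\em Duke Math. J.}, 163:35--63, 2014.

\bibitem{Feigin22} B.~Feigin, A.~Kanel-Belov and A.~Khoroshkin. On
Noetherianity of tensor modules and homology of subalgebras of vector
fields. arXiv:2211.08510.

\bibitem{Gilbert59} E.~J. Gilbert. On the identifiability problem for
functions of finite Markov chains. {\em Ann. Math. Statist.},
30:688--697, 1959.

\bibitem{Heller65} A.~Heller. On stochastic processes derived from
Markov chains. {\em Ann. Math. Statist.}, 36:1286--1291, 1965.

\bibitem{Kemer91} A.~R. Kemer. {\em Ideals of Identities of Associative
Algebras}. Transl. Math. Monogr. 87, Amer. Math. Soc., 1991.

\bibitem{Lewin74} J.~Lewin. A matrix representation for associative
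algebras.~I. {\em Trans. Amer. Math. Soc.}, 188:293--308, 1974.

\bibitem{Navascues18} M.~Navascu\'es and T.~V\'ertesi. Bond dimension
witnesses and the structure of homogeneous matrix product states. {\em
Quantum}, 2:50, 2018.

\bibitem{Procesi76} C.~Procesi. The invariant theory of $n\times n$
matrices. {\em Adv. Math.}, 19:306--381, 1976.

\bibitem{Rowen80} L.~H. Rowen. {\em Polynomial Identities in Ring
Theory}. Academic Press, 1980.

\bibitem{Sam17} S.~V Sam. Ideals of bounded rank symmetric tensors are
generated in bounded degree. {\em Invent. Math.}, 207:1--21, 2017.

\bibitem{Sam22} S.~V Sam, A.~Snowden and P.~Tosteson. Polynomial
representations of the Witt Lie algebra. arXiv:2210.00399.

\bibitem{Schoenhuth09} A.~Sch\"onhuth. Equations for hidden Markov
models. arXiv:0901.3749.

\bibitem{Schoenhuth11} A.~Sch\"onhuth. Generic identification of
binary-valued hidden Markov processes. arXiv:1101.3712.

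\bibitem{Shchigolev01} V.~V. Shchigolev. Finite basis property of
$T$-spaces over fields of characteristic zero. {\em Izv. Math.},
65:1041--1071, 2001.

\end{thebibliography}

\end{document}
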